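# The Learning Curves of Linear Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant and Valiant showed that, for a large class of distribution properties of the form $\sum_j f(p_j)$, a linear estimator is nearly as accurate as the best estimator, provided it receives a slightly larger sample. We ask what a slightly larger sample is worth.

Let $\mathcal E(k)$ be the minimax error of estimating such a "linear" property from $k$ samples. Our main result is that for every bounded $f$, every domain size, and every $\eta\in[0,1)$,
$$\mathcal E((1-\eta)k)\le (2+\eta\log k)^{O(1)}\,k^{\eta/2}\,\mathcal E(k),$$
and a linear estimator achieves this bound. The bound is tight up to the exponent of its first factor. In particular, the number of samples that can always be discarded at the cost of a constant factor in accuracy is $\Theta(k/\log k)$.

On the scale of powers of $k$, this inequality and monotonicity are the only constraints: every curve that obeys both is the learning curve of some linear property. Finally, linearity is essential. For a general symmetric property, $o(k)$ samples can be worth a factor of $k^{1/6-o(1)}$.

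## 1 Introduction

More samples never hurt, but how much can they help? In classical problems, one percent more data reduces the error by half a percent. In other problems, such as learning a parity, a handful of samples separates the hopeless from the trivial.

We study *linear* properties of a discrete distribution, which sum a fixed function over its probabilities. Entropy is one example, and the expected number of species in a future sample is another. Valiant and Valiant [18] proved that, under continuity and accuracy conditions, such properties have near-optimal *linear estimators*. Their comparison gives the linear estimator $(1+o(1))k$ samples against its competitor's $k$. The surplus is spent on *resampling*, which rewrites an estimator for a larger sample and can shrink its coefficients by an unbounded factor. This suggests a question:

*How much accuracy can depend on the last few samples?*

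Resampling has a formal inverse, but it inflates coefficients exponentially. It is therefore not obvious that an accurate $k$-sample estimator implies much about $0.99k$ samples.

We show that it does. For every linear property, discarding a fraction $\eta$ of the sample costs a factor of at most about $k^{\eta/2}$, and for some property it costs that much. Put differently, near sample size $k$, improving the minimax error by a large factor $A$ takes at least about $2k\log A/\log k$ further samples. No continuity or accuracy condition is needed. We then show that this rule describes all the shapes that the curve of error against sample size can take.

### 1.1 Techniques

The error of estimating a linear property is governed by a $\chi^2$ distance between expected fingerprints. Histograms that are close in this distance give lower bounds. When no close pair has very different property values, duality gives a linear estimator. So we must bound how fast the distance can grow with the sample size.

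In [18], the unweighted $L_2$ norm of the coefficients, suitably normalized, is shown to be log-convex under resampling. We need weighted norms, since the $i$th fingerprint entry is weighted by its variance, and these variances differ by powers of $k$. Our key step is an exact *local* log-convexity. Mark a small pilot subsample, and consider only the domain elements seen exactly $j$ times in it. The corresponding piece of the squared norm is a power series with nonnegative coefficients in the unmarked fraction of the sample. Any slowly varying weight can be approximated by combining these pieces.

### 1.2 Further Directions

We have not determined the best exponent of the factor $2+\eta\log k$. Our estimator comes from a minimax theorem, and we make no claim about the time needed to find it. For general symmetric properties and fixed $\eta>0$, our examples show that the loss can be $k^{\max\{1/6,\eta/2\}-o(1)}$. We do not know whether this is the worst case.

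## 2 Related Work

The duality between two-point lower bounds and linear estimators appears in [18] and was developed in general form by Polyanskiy and Wu [16], building on Donoho and Liu [5]. Sections 5.1 and 5.2 adapt these arguments. The case $\eta=0$ of Theorem 1 belongs to that line of work, and our contribution is the comparison between *different* sample sizes. Unlike [18], we lose a constant factor and do not seek a very small failure probability. Hao and Orlitsky [9] also use the method of [18] with a larger sample, to gain confidence.

Minimax rates are known for many individual properties, such as entropy [12, 20]. The closest precedent for our bound concerns the prediction of unseen species [8, 14]. There, Polyanskiy and Wu [16] found the optimal exponent, within logarithmic factors, at every fixed extrapolation ratio (see Example 4). Their analysis, like that of population recovery [13, 15], uses interpolation inequalities from complex analysis. Theorem 1 shows that the exponent of this one problem bounds that of all linear properties.

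Two general comparisons across sample sizes are known. Data amplification [10] matches the *plug-in* estimator run on a larger sample, up to additive slack, whereas we compare against the best estimator. Sample amplification [1, 2] applies to any task on a domain of size $n$, but saves only $\Theta(k/\sqrt n)$ samples. Our saving of $k/\log k$ does not depend on $n$.

## 3 Definitions and Examples

Let $\mathcal D^n$ be the set of distributions on $[n]$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We fix a reference sample size $k$ and describe a probability $x$ by its expected count $\lambda=kx$.

**Definition 1.** The *fingerprint* of a sample is the vector whose entry $\mathcal F_i$, for $i\ge1$, counts the elements seen exactly $i$ times. A *linear estimator* has the form $\sum_i g(i)\mathcal F_i$. We set $g(0)=0$.

Since $\sum_i i\mathcal F_i$ is the sample size, constants are linear estimators.

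**Definition 2.** A *linear property* on $\mathcal D^n$ has the form $\pi(p)=\sum_j f(kp_j)$, where $f$ is bounded and measurable and $f(0)=0$. The *weight* of an element is $W(\lambda)=\frac1n+\frac\lambda k$, so that $\sum_jW(kp_j)=2$.

**Definition 3.** The *minimax error* $\mathcal E_\pi(m)$ is the infimum, over all randomized $m$-sample estimators, of the worst-case root mean squared (RMS) error on $\mathcal D^n$.

This quantity is nonincreasing in $m$ and is a seminorm in $\pi$. By relabeling at random, we may assume that an estimator of a symmetric property sees only the fingerprint.

**Example 4.** Let $f(\lambda)=(1-e^{-2\lambda})/k$, which gives the normalized expected number of species in $Poi(2k)$ samples. The Good–Toulmin estimator [8] counts each species seen an odd number of times with weight $2/k$. It has error $O(k^{-1/2})$ on $k$ samples. From this fact alone, Theorem 1 gives error $k^{-\alpha/2+o(1)}$ on $\alpha k$ samples, which is the optimal exponent found in [16].

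### 3.1 Poisson Samples

Write $poi(\lambda,i)=e^{-\lambda}\lambda^i/i!$.

**Fact 5** ([3]). *The total variation distance between $Bin(m,x)$ and $Poi(mx)$ is at most $x$.*

**Fact 6.** *If $X$ is binomial, Poisson, or Gamma with rate 1, then $\Pr[|\sqrt X-\sqrt{EX}|\ge u]\le2e^{-u^2}$. Also, $poi(\lambda,i)\le C(1+\sqrt i)^{-1}e^{-(\sqrt\lambda-\sqrt i)^2}$.*

Fact 6 follows from the Chernoff and Stirling bounds, together with $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

**Lemma 7.** *Let $N_j$ be the counts in $m$ samples from $p\in\mathcal D^n$. For every $g$,*
$$\mathrm{Var}\sum_jg(N_j)\le4\sum_j\mathrm{Var}\,g(N_j).$$
*If $|g|\le B$, then $\sum_j g(N_j)$ estimates $\sum_{j,i}g(i)poi(mp_j,i)$ with bias at most $2B$ and variance at most $4B^2+4\sum_{j,i}g(i)^2poi(mp_j,i)$. Its RMS error is also at most $3B\sqrt n$.*

*Proof.* Put $s_j^2=\mathrm{Var}\,g(N_j)$ and $r_j^2=p_j/(1-p_j)$. In one draw, the indicators of elements $j\ne j'$ have maximal correlation $r_jr_{j'}$. Maximal correlation is unchanged by independent repetition [19]. Hence the elements with $p_j\le1/2$ contribute variance at most $\sum s_j^2+(\sum r_js_j)^2\le3\sum s_j^2$. At most one element remains, and Cauchy–Schwarz gives the constant 4. The other claims follow from Fact 5 and $s_j\le B$. ∎

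**Lemma 8.** *Let $n\ge2$ and $\sum_jW(\lambda_j)\le1/100$. Form $p\in\mathcal D^n$ from the probabilities $\lambda_j/k$ and one padding element that holds the remaining mass. If $m\le tk$, the fingerprint of independent $Poi(t\lambda_j)$ counts can be converted, without knowing the $\lambda_j$, into that of $m$ samples from $p$, up to total variation $1/100$.*

*Proof.* There are at most $n/100$ values $\lambda_j$, so $p\in\mathcal D^n$. Thin the counts to have means $m\lambda_j/k$, and give the padding element what remains of $m$. (Output anything if the total exceeds $m$.) Given their total, the thinned counts have the correct multinomial law. Apply Fact 5 to the total. ∎

**Definition 9.** For a signed measure $\sigma$ and a measure $\mu$ on $(0,\infty)$, let
$$\sigma_t(i)=\int poi(t\lambda,i)\,d\sigma(\lambda),\qquad \chi_t^2(\sigma,\mu)=\sum_{i\ge1}\frac{\sigma_t(i)^2}{\mu_t(i)}.$$
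The pair $(\sigma,\mu)$ is *admissible* if $\mu\ne0$ has finite support in $(0,k]$, $\int W\,d\mu\le1$, and $|\sigma|\le\mu$.

One should think of $\mu$ as a histogram, of $\mu_t$ as its expected fingerprint on $Poi(tk)$ samples, and of $\sigma$ as a perturbation.

## 4 Summary of Results

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\pi$ be a linear property on $\mathcal D^n$, let $1\le m\le k$, and put $\eta=1-m/k$. Suppose some $k$-sample estimator has error at most $\epsilon$ with probability at least $0.9$ on every distribution. Then some $m$-sample linear estimator has RMS error at most*
$$(2+\eta\log k)^C\,k^{\eta/2}\,\epsilon$$
*on every distribution.*

By Chebyshev's inequality, this implies the bound stated in the abstract. A single property shows that the bound is tight for all $\eta$ at once. This includes $\eta$ near $1/\log k$, where bounds that lose powers of $\log k$ say nothing.

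**Theorem 2.** *For every sufficiently large $k$ there are $n$ and a linear property on $\mathcal D^n$ such that, for all $1\le m\le k$ and $\eta=1-m/k$,*
$$\mathcal E(m)\ge c\,(1+\eta\log k)^{-3}\,k^{\eta/2}\,\mathcal E(k)>0.$$

**Corollary 10.** *Let $0\le s_k<k$. The bound $\mathcal E(k-s_k)=O(\mathcal E(k))$ holds uniformly over all linear properties and domain sizes if and only if $s_k=O(k/\log k)$.*

The next theorem describes all learning curves.

**Theorem 3.** *For $\rho:(0,1]\to\mathbb R$ with $\rho(1)=0$, the following are equivalent.*

1. *There are nonconstant linear properties $\pi_k$, on domains of sizes $n_k$, such that $\mathcal E_{\pi_k}(\lfloor\alpha k\rfloor)=k^{\rho(\alpha)+o(1)}\mathcal E_{\pi_k}(k)$ for each fixed $\alpha\in(0,1]$.*
2. *For all $0<\alpha\le\beta\le1$, we have $0\le\rho(\alpha)-\rho(\beta)\le\frac12\left(1-\frac\alpha\beta\right)$.*

Symmetry alone does not suffice for Theorem 1.

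**Theorem 4.** *There are symmetric properties $\pi_k$ and sample sizes $m<m'$, both $(1+o(1))k$, with $\mathcal E_{\pi_k}(m)\ge k^{1/6-o(1)}\mathcal E_{\pi_k}(m')>0$.*

Theorem 1 is proved in Section 5 and Appendix A. Theorems 2 and 3 are proved in Appendix B, and Theorem 4 in Appendix C.

## 5 Lower Bounds and Estimators at Two Sample Sizes

We first relate $\chi^2_t$ to lower bounds and to linear estimators. We then compare $\chi^2_1$ with $\chi^2_\alpha$ for $\alpha<1$.

### 5.1 Lower Bounds from Random Histograms

**Proposition 11.** *Let $n\ge2$ and $m\le tk$. Suppose that $|f|\le M\sqrt W$ on $[0,\infty)$, and that the corresponding property can be estimated from $m$ samples to within $\epsilon$ with probability $0.8$. Let $\nu^0,\nu^1$ be measures such that $\int W d\nu^0$, $\int W d\nu^1$ and $\chi_t^2(\nu^1-\nu^0,\nu^0)$ are all at most $10^{-4}$. Then*
$$\left|\int f\,d(\nu^1-\nu^0)\right|\le2\epsilon+4M.$$

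*Proof.* For $a\in\{0,1\}$, draw points $\lambda_j$ from a Poisson process of intensity $\nu^a$, and then draw independent $Poi(t\lambda_j)$ counts. The fingerprint entries are independent Poisson variables with means $\nu_t^a(i)$. The two fingerprint laws therefore have KL-divergence at most $\chi_t^2\le 10^{-4}$, and total variation distance at most $0.01$.

By Markov's inequality, Lemma 8 applies with probability $0.99$. The sum $\sum_jf(\lambda_j)$ has mean $\int f d\nu^a$ and variance $\int f^2d\nu^a\le10^{-4}M^2$, so it is within $M/10$ of its mean with probability $0.99$. The padding element contributes at most $\sqrt2M$ to the property.

Thus the estimator, run on the converted fingerprint, lands within $\epsilon+2M$ of $\int f d\nu^a$ with probability at least $0.77$. The two target intervals must intersect. ∎

### 5.2 Linear Estimators from Duality

**Proposition 12.** *Let $\alpha=m/k$ and $B>0$. Suppose $\int f\,d\sigma\le B(1+\chi_\alpha^2(\sigma,\mu))$ for every admissible pair. Then the corresponding property has an $m$-sample linear estimator with RMS error at most $10B$.*

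*Proof.* For sequences $g$ with entries in $[-2B,2B]$, define
$$\Psi(g;\sigma,\mu)=\int f\,d\sigma-\sum_{i\ge1}g(i)\sigma_\alpha(i)+\frac1{4B}\sum_{i\ge1}g(i)^2\mu_\alpha(i).$$
These sequences form a compact convex set in the product topology, on which $\Psi$ is continuous and convex. The admissible pairs form a convex set, on which $\Psi$ is linear.

For a given pair, the choice $g=2B\sigma_\alpha/\mu_\alpha$ is allowed, and it yields $\Psi=\int f d\sigma-B\chi_\alpha^2\le B$. By the minimax theorem [7], a single $g$ satisfies $\Psi\le B$ for all pairs. Taking $\mu=\delta_\lambda/W(\lambda)$ and $\sigma=\pm\mu$ gives
$$\Big|f(\lambda)-\sum_ig(i)poi(\alpha\lambda,i)\Big|\le BW(\lambda),\qquad\sum_ig(i)^2poi(\alpha\lambda,i)\le4B^2W(\lambda).$$
Sum over the domain and apply Lemma 7. The bias is at most $6B$ and the variance is at most $48B^2$. ∎

### 5.3 Local Log-Convexity

In the following proposition, $bk$ is the expected size of the pilot subsample.

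**Proposition 13.** *Let $y$ be a finitely supported signed measure on $(0,\infty)$, let $b>0$, and let $j\ge0$ be an integer. For $t>b$, the quantity*
$$Q_j(t)=t\sum_{i\ge0}y_t(i)^2\,\Pr[Bin(i,b/t)=j]$$
*is a power series in $s=1-b/t$ with nonnegative coefficients.*

*Proof.* The Hille–Hardy formula for Laguerre polynomials [17, Theorem 5.1] states that, for $|s|<1$,
$$\sum_{\ell\ge0}\frac{\ell!\,L_\ell^{(j)}(u)L_\ell^{(j)}(v)}{(\ell+j)!}s^\ell=\frac{e^{-(u+v)s/(1-s)}}{(1-s)^{j+1}}\sum_{r\ge0}\frac{1}{r!\,(r+j)!}\left(\frac{uvs}{(1-s)^2}\right)^r.$$
Put $u=b\lambda$ and $v=b\lambda'$, so that $t\lambda=u/(1-s)$. Writing $i=r+j$, we find
$$t\sum_i poi(t\lambda,i)\,poi(t\lambda',i)\binom ij(1-s)^js^{i-j}=\frac{b(uv)^j}{j!}\cdot\frac{e^{-(u+v)/(1-s)}}{(1-s)^{j+1}}\sum_{r\ge0}\frac{1}{r!\,(r+j)!}\left(\frac{uvs}{(1-s)^2}\right)^r.$$
This is $b(uv)^je^{-u-v}/j!$ times the Hille–Hardy series. Integrating against $dy(\lambda)\,dy(\lambda')$ gives
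$$Q_j(t)=b\sum_{\ell\ge0}\binom{\ell+j}{j}^{-1}\left(\int poi(b\lambda,j)\,L_\ell^{(j)}(b\lambda)\,dy(\lambda)\right)^2s^\ell.\qquad∎$$

Behind this identity is the classical diagonalization of the Poisson–Gamma pair (see [4]). For $j=0$ and $b\to0$, it says that $t\sum_iy_t(i)^2$ is log-convex in $1/t$. This is the counterpart for measures of [18, Proposition 42].

To use the identity, we need a histogram whose expected fingerprint varies slowly. As in [18], we obtain a better-behaved histogram by "fattening" the given one.

**Proposition 14.** *Let $(\sigma,\mu)$ be admissible, let $\alpha\in(0,1]$, and put $\eta=1-\alpha$. There is a measure $\mu^*$ with $\int Wd\mu^*\le C$ such that*
$$\chi_1^2(\sigma,\mu^*)\le K^2\big(1+\chi_\alpha^2(\sigma,\mu)\big),\qquad K=\left(\frac{2+\eta\log k}{\alpha}\right)^Ck^{\eta/2}.$$

*Proof.* Put $\delta=1/(2+\eta\log k)$ and $b=\alpha\delta\le1/2$. In this proof, $\lesssim$ and $\approx$ hide factors $b^{-C}$, and $t$ ranges over $(b,1/b]$.

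*Fattening.* Let $\Delta(x,x')=1+|\sqrt x-\sqrt{x'}|$ and $\langle x\rangle=\Delta(x,0)$. Note that $\Delta(x,x'')\le\Delta(x,x')\Delta(x',x'')$. Define
$$\varphi(x)=\int\frac{\lambda\,d\mu(\lambda)}{\langle\lambda\rangle\,\Delta(x,\lambda)^3},\qquad d\mu^*(x)=\mathbf 1_{x\ge1}\frac{\varphi(x)}x\,dx.$$
Then $\varphi(x)\le\Delta(x,x')^3\varphi(x')$.

For $x=v^2\ge1$ we have $v\le\langle\lambda\rangle\Delta(x,\lambda)$ and $1/v\le2\Delta(x,\lambda)/\langle\lambda\rangle$. Therefore
$$\int Wd\mu^*=\int\frac{\lambda}{\langle\lambda\rangle}\int_1^\infty\Big(\frac1{nv}+\frac vk\Big)\frac{2\,dv}{\Delta(v^2,\lambda)^3}\,d\mu(\lambda)\le C\int\Big(\frac{\lambda}{n\langle\lambda\rangle^2}+\frac\lambda k\Big)d\mu\le C.$$

Fact 6 gives $poi(t\lambda,i)\lesssim\langle\lambda\rangle^{-1}\Delta(i/t,\lambda)^{-3}$. Hence
$$(i+1)\mu_t(i+1)=t\int\lambda\,poi(t\lambda,i)\,d\mu\lesssim\varphi(i/t).\tag{1}$$
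As a function of $x$, $poi(x,i)$ is a Gamma density with mean and variance $i+1$. It gives mass at least $1/e$ to $\{x\ge1\}$ and, by Chebyshev's inequality, at least $3/4$ to $\{\Delta(x,i)\le4\}$. Hence
$$(i+1)\mu_1^*(i+1)=\int_1^\infty poi(x,i)\varphi(x)\,dx\ge c\,\varphi(i).\tag{2}$$

*A log-convex substitute for $\chi^2$.* Let $dy=\lambda\,d\sigma$, so that $y_t(i)=\frac{i+1}t\sigma_t(i+1)$. Let $h(x)=1/(\langle x\rangle^2\varphi(x))$, which satisfies $h(x)\le\Delta(x,x')^5h(x')$. With $X_i\sim Bin(i,b/t)$, define
$$S(t)=\sum_{j\ge0}h(j/b)\,Q_j(t)=t\sum_{i\ge0}y_t(i)^2\,E\,h(X_i/b).$$
Fact 6 gives $E\,\Delta(X_i/b,i/t)^5\lesssim1$. So $E\,h(X_i/b)\approx h(i/t)$, where the lower bound uses Jensen's inequality. Since $\langle i/t\rangle^2\approx i+1$,
$$S(t)\approx\sum_{i\ge0}\frac{(i+1)\,\sigma_t(i+1)^2}{\varphi(i/t)}.$$
By (2) and (1), respectively,
$$\chi_1^2(\sigma,\mu^*)\lesssim S(1),\qquad S(t)\lesssim\chi_t^2(\sigma,\mu).$$
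Because $|\sigma|\le\mu$, we also have $\chi_t^2(\sigma,\mu)\le\sum_{i\ge1}\mu_t(i)\le t\int\lambda\,d\mu\le tk$. In particular, $S(1/\delta)\lesssim k$.

*Interpolation.* Let $\theta(t)=-\log(1-b/t)$. Proposition 13 shows that $S(t)=\sum_\ell a_\ell e^{-\ell\theta(t)}$ with all $a_\ell\ge0$. Choose $\gamma\in[0,1]$ with $\theta(1)=(1-\gamma)\theta(\alpha)+\gamma\,\theta(1/\delta)$. By Hölder's inequality,
$$S(1)\le S(\alpha)^{1-\gamma}S(1/\delta)^\gamma\lesssim\big(1+\chi_\alpha^2(\sigma,\mu)\big)k^\gamma.$$
As a function of $1/t\in[\delta,1/\alpha]$, $\theta$ has derivative between $b$ and $b/(1-\delta)$. Thus
$$\gamma\le\frac{1/\alpha-1}{(1-\delta)(1/\alpha-\delta)}\le\frac{\eta}{(1-\delta)^2}\le\eta(1+6\delta).$$
By the choice of $\delta$, it follows that $k^\gamma\le e^6k^\eta$. ∎

### 5.4 Proof of Theorem 1

Proposition 11 requires $f$ to be small. The next lemma, proved in Appendix A, lets us arrange this by subtracting the expectation of the plug-in estimator.

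**Lemma 15.** *Assume the hypothesis of Theorem 1.*

*(a) For all $p,q\in\mathcal D^n$, we have $|\pi(p)-\pi(q)|\le C\epsilon\,(1+\sqrt k\,\|\sqrt p-\sqrt q\|_2)$.*

*(b) Let $n\ge3$ and $k\ge16$. After subtracting a suitable multiple of $\lambda$ from $f$, we have, for all $\lambda\in[0,k]$ and $X\sim Bin(m,\lambda/k)$,*
$$E\big(f(kX/m)-f(\lambda)\big)^2\le C\epsilon^2\,\frac km\,W(\lambda).$$

*Proof of Theorem 1.* Let $\alpha=m/k$. By Lemma 15(a), some constant estimator has error at most $C\sqrt k\,\epsilon$. This suffices if $\epsilon=0$, $k<16$, or $\alpha\le1/\log k$. Otherwise $1/\alpha\le2(2+\eta\log k)$, so we can afford to lose powers of $1/\alpha$. If $n\le2$, the plug-in estimator has RMS error at most $C\epsilon/\sqrt\alpha$, by Lemma 15(a) and Fact 6.

In the remaining case, normalize $f$ as in Lemma 15(b). This shifts $\pi$ by a constant. Let $M=C\epsilon/\sqrt\alpha\ge\epsilon$, and put
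$$f_0(\lambda)=f(\lambda)-Ef(kX/m),$$
extended by zero for $\lambda>k$. Let $\pi_0$ be the corresponding property. Then $|f_0|\le M\sqrt W$.

The $m$-sample plug-in estimator is linear and has mean $\pi-\pi_0$. By Lemma 7, its variance is at most $8M^2$. Subtracting it from the given estimator, we can estimate $\pi_0$ from $k$ samples to within $10M$ with probability $0.8$.

Fix an admissible pair, write $\chi^2=\chi_\alpha^2(\sigma,\mu)$, and take $\mu^*$ and $K\ge1$ from Proposition 14. For a small constant $c$, the measures
$$\nu^0=c(\mu+\mu^*),\qquad\nu^1=\nu^0+\frac{c\,\sigma}{K\sqrt{1+\chi^2}}$$
are nonnegative and satisfy the hypotheses of Proposition 11 with $t=1$. Hence
$$\int f_0\,d\sigma\le CMK\sqrt{1+\chi^2}\le CMK(1+\chi^2).$$
Proposition 12 now gives an $m$-sample linear estimator of $\pi_0$ with RMS error at most $CMK$. Adding the plug-in estimator completes the proof. ∎

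## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[2] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.

[3] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95, 1984.

[4] P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23, 2008.

[5] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

[6] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1991.

[7] K. Fan. Minimax theorems. *PNAS*, 39, 1953.

[8] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

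[9] Y. Hao and A. Orlitsky. The broad optimality of profile maximum likelihood. In *NeurIPS*, 2019.

[10] Y. Hao and A. Orlitsky. Data amplification: Instance-optimal property estimation. In *ICML*, 2020.

[11] D. H. Hyers. On the stability of the linear functional equation. *PNAS*, 27, 1941.

[12] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61, 2015.

[13] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[14] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

[15] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[16] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

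[17] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

[18] G. Valiant and P. Valiant. The power of linear estimators. In *FOCS*, 2011.

[19] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28, 1975.

[20] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.

[21] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.

## A Proof of Lemma 15

*Part (a).* If $\|\sqrt p-\sqrt q\|_2\le1/(2\sqrt k)$, the $k$-sample laws have Hellinger affinity at least $7/8$, and hence total variation distance below $1/2$. So $|\pi(p)-\pi(q)|\le2\epsilon$. For general $p$ and $q$, chain this bound along the great circle from $\sqrt p$ to $\sqrt q$.

*Part (b).* Let $d(\lambda,\lambda')$ be the arc length between $(\sqrt\lambda,\sqrt{k-\lambda})$ and $(\sqrt{\lambda'},\sqrt{k-\lambda'})$ on the circle of radius $\sqrt k$. It lies between the chord length and twice the chord length.

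*Step 1: after normalization, $|f(\lambda)-f(\lambda')|\le C\epsilon$ whenever $d(\lambda,\lambda')\le1/2$.*

For $0\le h\le\sqrt k$, let $u(h)=f(k/4+h)-f(k/4)$. Suppose that $\lambda+h\le k/2$ and $\sqrt{\lambda+h}-\sqrt\lambda\le1$. Apply (a) to the three-element distributions whose first two expected counts are $(\lambda+h,\,k/4)$ and $(\lambda,\,k/4+h)$. This gives
$$|f(\lambda+h)-f(\lambda)-u(h)|\le C\epsilon.\tag{3}$$
Taking $\lambda=k/4+h'$ shows that $|u(h+h')-u(h)-u(h')|\le C\epsilon$ whenever $h+h'\le\sqrt k$.

We now use a doubling argument in the manner of Hyers [11]. Subtract a multiple of $\lambda$ from $f$ so that $u(\sqrt k)=0$, and let $U=\sup|u|<\infty$. For $h\le\sqrt k/2$, comparison with $u(2h)$ gives $|u(h)|\le U/2+C\epsilon$. For larger $h$, we have $|u(h)|\le|u(\sqrt k-h)|+C\epsilon$. Hence $U\le4C\epsilon$.

Together with (3), this proves the claim on $[0,k/2]$. Applying (a) to two-element distributions transfers it to $[k/2,k]$. A pair that straddles $k/2$ can be split there.

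*Step 2: if $\lambda<\lambda'$ and $d(\lambda,\lambda')\le1/2$, then $|f(\lambda')-f(\lambda)|\le C\epsilon\sqrt{W(\lambda')}$.*

Let $N=\lfloor1/(100W(\lambda'))\rfloor$. By Step 1, we may assume that $N$ exceeds a large constant. Give each of $N$ elements expected count $\lambda$ or $\lambda'$ by a fair coin flip, and pad as in Lemma 8. Let $V$ be the number of elements that receive $\lambda'$, and let $\Lambda\le k/100$ be the sum of the $N$ expected counts. Then
$$E(\sqrt\Lambda-\sqrt{E\Lambda})^2\le\frac{\mathrm{Var}\,\Lambda}{E\Lambda}=\frac{(\lambda'-\lambda)^2}{2(\lambda+\lambda')}\le\frac14.$$
By Step 1, the padding term $f(k-\Lambda)$ is therefore within $C\epsilon$ of a fixed number with probability $0.99$. So from the $N$ Poisson counts we can estimate $V\cdot(f(\lambda')-f(\lambda))$ to within $C\epsilon$ with probability $0.88$.

On the other hand, $Poi(\lambda)$ and $Poi(\lambda')$ have total variation distance at most $\sqrt{\lambda'}-\sqrt\lambda\le1/2$. Thus each count can be generated, with probability $1/2$, from a law that ignores its coin. Reveal which counts were generated this way, and reveal the coins of all the others. Then $V$ is a known number plus $Bin(N',1/2)$, where $N'\sim Bin(N,1/2)$. Each value of $V$ has conditional probability at most $C/\sqrt{N'+1}$. Hence
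$$0.88\le\frac C{\sqrt N}\left(1+\frac{\epsilon}{|f(\lambda')-f(\lambda)|}\right),$$
and the claim follows because $N$ is large.

*Step 3: the plug-in error.*

Put $\hat\lambda=kX/m$. Chaining Step 2 gives
$$(f(\hat\lambda)-f(\lambda))^2\le C\epsilon^2\big(1+d(\hat\lambda,\lambda)^2\big)\big(W(\lambda)+\hat\lambda/k\big).$$
Fact 6, applied to $X$ and to $m-X$, gives $E\,d(\hat\lambda,\lambda)^2\le Ck/m$.

The size-biased version of $X$ is $1+Bin(m-1,\lambda/k)$, which can be coupled to lie within 1 of $X$. Changing $X$ by 1 moves $\hat\lambda$ by at most $C\sqrt{k/m}$ in the metric $d$. Therefore $E[\hat\lambda(1+d(\hat\lambda,\lambda)^2)]\le C\lambda k/m$, and (b) follows. ∎

## B Extremal Properties

Our examples hide an oscillation in the histogram, as is standard in lower bounds for deconvolution [6].

**Construction 16.** Given a large real $L$, a number $\alpha\in(0,1]$ and an integer $w\ge1$, set
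$$\tau=L^{-3},\qquad\xi=\frac1{wL^2},\qquad r=w^2\lceil\alpha L^2+2L\rceil.$$
Let $G$ be the Gamma law with shape $r$ and rate $\tau$. Its mean is at most $2w^2L^5$. With $\kappa=1-\sqrt{1-\xi^2}$, define
$$g^\circ(i)=\sin(i\arcsin\xi),\qquad f^\circ(\lambda)=\sum_ig^\circ(i)\,poi(\lambda,i)=e^{-\kappa\lambda}\sin\xi\lambda.$$

**Lemma 17.** *In this construction:*

*(a) $\chi_\alpha^2(\sin(\xi\lambda)\,G,\;G)\le e^{-L}$.*

*(b) $\int\sin^2(\xi\lambda)\,dG'\ge1/4$ for every Gamma law $G'$ with shape at least $r$ and rate at most $2\tau$.*

*(c) $\int f^\circ(\lambda)\sin(\xi\lambda)\,dG\ge c\,e^{-\alpha L/2}$.*

*Proof.* Write $\mathbf i=\sqrt{-1}$. Direct integration gives
$$\int poi(\alpha\lambda,i)\,e^{\mathbf i\xi\lambda}\,dG=\binom{i+r-1}{i}\frac{\tau^r\alpha^i}{(\alpha+\tau-\mathbf i\xi)^{i+r}},$$
and $G_\alpha(i)$ is the same expression with $\xi=0$. Bounding imaginary parts by moduli, the quantity in (a) is at most
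$$\sum_{i\ge0}\binom{i+r-1}i\tau^r\alpha^i\left(\frac{\alpha+\tau}{(\alpha+\tau)^2+\xi^2}\right)^{i+r}=\left(1+\frac{\xi^2}{\tau(\alpha+\tau)}\right)^{-r}\le\exp\left(\frac{-r}{w^2(\alpha L+2)}\right)\le e^{-L}.$$

For (b), note that $|\int e^{2\mathbf i\xi\lambda}dG'|\le(1+L^2/w^2)^{-r/2}\le1/2$.

For (c), the integral equals $(1+\kappa/\tau)^{-r}\int\sin^2(\xi\lambda)\,dG'$, where $G'$ has shape $r$ and rate $\tau+\kappa\le2\tau$. Since $\kappa\le\xi^2/2+\xi^4$, we have $r\kappa/\tau\le\alpha L/2+2$. ∎

For the rest of this appendix, take $w=1$, $n=\lfloor k/\log^6k\rfloor$ and $L=\log n$. Apply Proposition 11 with $t=\alpha$, $M=\sqrt n$, $\nu^0=10^{-5}nG$ and $\nu^1=(1+\sin\xi\lambda)\nu^0$. For every linear property with $|f|\le1$, this gives
$$\mathcal E(\lfloor\alpha k\rfloor)\ge c\,n\left|\int f(\lambda)\sin(\xi\lambda)\,dG\right|-C\sqrt n.\tag{4}$$

*Proof of Theorem 2.* Take $f=f^\circ$, which does not depend on $\alpha$. Since $|g^\circ|\le1$, Lemma 7 gives $\mathcal E(k)\le3\sqrt n$. For $\alpha=m/k$, inequality (4) and Lemma 17(c) give
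$$\mathcal E(m)\ge\sqrt n\,(c\,n^{\eta/2}-C).$$
Combining these with $\mathcal E(m)\ge\mathcal E(k)$ yields $\mathcal E(m)\ge c\,n^{\eta/2}\mathcal E(k)$. The stated bound follows from $(\log k)^\eta\le1+\eta\log k$. The property is nonconstant, so $\mathcal E(k)>0$ by Lemma 15(a). ∎

*Proof of Theorem 3.* Condition 1 implies condition 2 by monotonicity and Theorem 1, applied with sample sizes $\lfloor\alpha k\rfloor\le\lfloor\beta k\rfloor$.

For the converse, we first build a property that stays hard until $ak$ samples and then improves as fast as Theorem 1 allows. Given $a\in(0,1]$, take $r$ and $G$ from Construction 16 with $a$ in place of $\alpha$. Let $\pi_a$ be the property given by
$$f_a(\lambda)=(e\tau\lambda/r)^re^{-\tau\lambda}\sin\xi\lambda.$$
Then $|f_a|\le1$. By Lemma 17(b), with shape $2r$ and rate $2\tau$, and by Stirling's formula,
$$\int f_a(\lambda)\sin(\xi\lambda)\,dG\ge\frac14\cdot\frac{e^r\,\Gamma(2r)}{(4r)^r\,\Gamma(r)}\ge c.$$
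So (4) gives
$$\mathcal E_{\pi_a}(\lfloor ak\rfloor)\ge cn.\tag{5}$$

Now fix $\alpha\in(0,1]$. Put $t=\lfloor\alpha k\rfloor/k$ and $z=1-(\tau-\mathbf i\xi)/t$. Then $f_a(\lambda)=\sum_{i\ge r}g(i)\,poi(t\lambda,i)$ for
$$g(i)=r!\left(\frac{e\tau}{rt}\right)^r\binom ir\,\mathrm{Im}\,z^{i-r}.$$
For large $k$,
$$1-|z|\ge\frac{1-|z|^2}2=\frac\tau t\left(1-\frac{1+L^{-2}}{2Lt}\right)>0.$$
Binomial probabilities are at most 1, so $\binom ir|z|^{i-r}\le(1-|z|)^{-r}$. Therefore, uniformly in $a$ and $i$,
$$|g(i)|\le e\sqrt r\left(1-\frac{1+L^{-2}}{2Lt}\right)^{-r}=n^{a/(2\alpha)+o(1)}.$$
Using either Lemma 7 or the estimator that outputs zero, we obtain
$$\mathcal E_{\pi_a}(\lfloor\alpha k\rfloor)\le n^{1-\frac12\max\{0,\,1-a/\alpha\}+o(1)}.\tag{6}$$

Let $\rho$ satisfy condition 2. Put $J=\lceil\log k\rceil$ and $a_j=j/J$, and consider
$$\pi=\sum_{j=1}^Ju_j\,n^{\rho(a_j)-1}\pi_{a_j},\qquad u_j\in[0,1].$$
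By (6), condition 2 and the triangle inequality, $\mathcal E_\pi(\lfloor\alpha k\rfloor)\le n^{\rho(\alpha)+o(1)}$.

To prevent cancellation, choose the $u_j$ independently and uniformly. Call $j$ *bad* if $\mathcal E_\pi(\lfloor a_jk\rfloor)<c\,n^{\rho(a_j)}/(4J)$, with $c$ as in (5). When the other coefficients are fixed, (5) and the triangle inequality show that the values of $u_j$ making $j$ bad lie in an interval of length $1/(2J)$. By a union bound, some choice of coefficients has no bad $j$.

Condition 2 makes $\rho$ continuous on $(0,1]$. Rounding $\alpha$ up to the grid and using monotonicity gives $\mathcal E_\pi(\lfloor\alpha k\rfloor)\ge n^{\rho(\alpha)-o(1)}$. Since $n=k^{1-o(1)}$ and $\rho(1)=0$, condition 1 holds. ∎

## C Nonlinear Properties

*Proof of Theorem 4.* We hide one bit in each of many separate ranges of probabilities, and ask how close the bits are to a codeword. Set
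$$L=(\log k)^{2/3},\quad\alpha=1-L^{-1/2},\quad D=\left\lfloor\left(\frac{k}{2e^LL^5}\right)^{1/3}\right\rfloor=k^{1/3-o(1)},\quad n=\lceil De^L\rceil.$$
For $w=1,\dots,D$, take $G_w$, $\xi_w$ and $g_w^\circ$ from Construction 16. For $s\in\{\pm1\}^D$, and also for $s=0$, let
$$\nu^s=10^{-5}e^L\sum_w(1+s_w\sin\xi_w\lambda)\,G_w.$$
Then $\int Wd\nu^s\le10^{-4}$. As in Proposition 11, $\nu^s$ generates a Poisson process and, with probability $0.99$, a padded distribution $p\in\mathcal D^n$.

*Choosing the code.* We use a soft-covering argument [21]. By Lemma 17(a) and Cauchy–Schwarz, $\chi_\alpha^2(\nu^s-\nu^0,\nu^0)\le10^{-5}D$. So at rate $t=\alpha$, the likelihood ratio of the fingerprint under $\nu^s$, relative to $\nu^0$, has second moment at most $\exp(10^{-5}D)$.

Let $\mathcal C$ be a list of $\lceil e^{D/10}\rceil$ independent uniform sign vectors. The average of the likelihood ratios over $\mathcal C$ differs from their average over $\{\pm1\}^D$ by at most $\exp(10^{-5}D)/|\mathcal C|=o(1)$ in mean square. We can therefore fix $\mathcal C$ so that the two mixtures of fingerprint laws have total variation distance $o(1)$.

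Put $\psi(x)=\max_{s'\in\mathcal C}s'\cdot x$. Then $\psi=D$ on $\mathcal C$. For a uniform sign vector $s$, Hoeffding's inequality gives $\Pr[\psi(s)>D/2]\le|\mathcal C|e^{-D/8}=o(1)$.

*Defining the property.* Write the mean of $G_w$ as $aw^2$, where $a=\lceil\alpha L^2+2L\rceil/\tau$. The sets $I_w=\{i:|\sqrt{i/a}-w|<1/2\}$ are disjoint. By Fact 6, a $Poi(\lambda)$ count with $\lambda\sim G_w$ misses $I_w$ with probability at most $Ce^{-cL^2}$, which is smaller than any power of $1/k$.

Let $Z_w=\sum_{i\in I_w}g_w^\circ(i)\mathcal F_i$. Under $\nu^s$ at rate $t=1$, this statistic has variance at most $e^L$ and mean $z_w+s_wA_w+o(1)$, where $z_w$ and $A_w$ do not depend on $s$. By Lemma 17(c),
$$A_w\ge c\,e^{L-\alpha L/2}=c\,e^{L/2}e^{\sqrt L/2}.$$
Thus $Y_w=(Z_w-z_w)/A_w$ satisfies $E|Y_w-s_w|=o(1)$, uniformly in $w$ and $s$.

For every $p\in\mathcal D^n$, define $\pi(p)$ as the expectation of $\psi(Y)$ on $Poi(k)$ samples from $p$. This is a symmetric property.

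*Upper bound.* Changing one element's count changes $\psi(Y)$ by at most $2/\min_wA_w$. By the Efron–Stein inequality, $\psi(Y)$ has variance at most $4n/\min_wA_w^2\le D$ under every $p$. With $m'=\lceil k+k^{3/4}\rceil$ samples we can simulate $Poi(k)$ samples, except with probability $e^{-c\sqrt k}$. Since $|\psi(Y)|$ is polynomially bounded in $k$, we get $\mathcal E(m')\le2\sqrt D$.

*Lower bound.* The padding element changes $\psi(Y)$ by $o(1)$. By the inequalities of Jensen and Markov, the distribution generated by $\nu^s$ therefore satisfies $|\pi(p)-\psi(s)|\le D/10$ with probability $0.99-o(1)$.

By Lemma 8, an estimator on $m=\lfloor\alpha k\rfloor$ samples with error at most $D/10$ and success probability $0.8$ would distinguish the two mixtures with constant advantage. This is impossible, so $\mathcal E(m)\ge cD$. In particular, $\pi$ is nonconstant, so $\mathcal E(m')>0$ by Lemma 15(a), whose proof does not use linearity. Hence
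$$\frac{\mathcal E(m)}{\mathcal E(m')}\ge c\sqrt D=k^{1/6-o(1)}.\qquad∎$$
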